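# Tight Convergence Rates for DIGEST: Shared Routes and Local Convexity Set the Cost of Non-iid Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** DIGEST is a decentralized learning algorithm in which nodes run local SGD while streams carry their updates through the network. Its known convergence bound charges both gradient noise and data heterogeneity for the full depth of the stream tree. We determine how far this bound can be improved. For every tree with a regular schedule, we prove matching upper and lower bounds for non-convex losses and for convex local losses. The depth disappears from the noise term. In the heterogeneity term it is replaced by a norm of the tree's Elmore delays, which measure how much of their routes different nodes share. The norm is $\ell_1$ in the non-convex case and $\ell_2$ in the convex case. We also show that, if only the global loss is convex, the heterogeneity term decays as $T^{-1/2}$ and not as the stated $T^{-2/3}$. Linear speed-up is then impossible in the worst case. All results also apply to synchronous local SGD.

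## I. Introduction

Devices that train a model without a parameter server must pass updates among themselves. Gossip does this with many messages, and a random walk does it while most nodes are idle. DIGEST, by Gholami and Seferoglu [1], avoids both costs. Every node computes continuously, and once every $H$ slots one or several *streams* collect and deliver the accumulated updates.

For non-convex losses, [1] proves that the error after $T$ slots is

$$O\Big(\frac{LFA}{T}+\sigma\sqrt{\frac{\rho LF}{T}}+\Big(\frac{LF\sqrt{\sigma^2A+\zeta^2A^2}}{T}\Big)^{2/3}\Big),$$

and it states a similar bound for convex losses. Here $\sigma$ measures noise, $\zeta$ measures heterogeneity, and $A$ is of order $H$ times the depth of the stream tree. The last term decides how long the network must run before it achieves linear speed-up.

Our goal is to find the true size of this term. We build on three observations:

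(i) A delay that depends only on the sender, or only on the receiver, does not turn heterogeneity into disagreement between nodes.

(ii) On a tree, the remaining delay comes from the route that sender and receiver share on their way to the centroid.

(iii) Local updates push the model toward places where local gradients disagree. If local losses are non-convex, this push can stop the model far from the optimum.

Our contributions are as follows.

- **Exact rates on every tree.** We replace $\sigma^2A+\zeta^2A^2$ by $\sigma^2H+\zeta^2\Lambda^2$ and prove a matching lower bound. In the non-convex case, $\Lambda\asymp H(1+\sum_m w_m^2)$, where $w_m$ is the fraction of data on the lighter side of stream $m$. Convex local losses have a different parameter, which can be polynomially larger.
- **The price of global convexity.** The convex part of the theorem in [1] assumes that the global loss is convex, but its proof uses convexity of every local loss. We show that the statement fails without the stronger assumption. The correct heterogeneity term is then $\sqrt{LR^3\zeta\Lambda/T}$.
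- **Exact conditions for linear speed-up.** Two trees on $V$ nodes, with the same order of depth and maximum degree, can need $\Theta(V^3)$ and $\Theta(V^5)$ slots. With balanced iid data, every tree needs only as long as local SGD with a server.

The lower bounds concern DIGEST and local SGD with a constant learning rate, which may be tuned to the instance. They do not apply to all algorithms.

## II. Related Work

The analysis in [1] follows the virtual-sequence method for local SGD [2], [3]. For synchronous local SGD with convex local losses, lower bounds were proved in [4]. They were made sharp for iid data in [5], and for heterogeneity bounded at the optimum in [6]. Our lower bounds hold for each stream schedule and with heterogeneity bounded everywhere. Our noise example uses the piecewise-quadratic bias of [5]. A function of this kind also appears in the experiments of [1].

For a single objective, delay affects only the fastest-decaying term of SGD [7]. Our upper bounds use the related view of stale aggregated gradients as an inexact gradient step [8]. RelaySum [9] relays models over a tree, with a bound in terms of the largest delay. For gossip, the role of topology has been refined in [10]–[12]. Optimal rates over classes of decentralized algorithms, attained by other methods, are studied in [13], [14]. We know of no earlier matching bounds for the stream updates of DIGEST on a given tree. The parameter that emerges is the Elmore delay of circuit theory [15].

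Expansions of local updates are known to contain the gradient of the gradient variance [16]. Non-convex components are known to slow incremental gradient descent [17]. We turn the first effect into a barrier and obtain the exact heterogeneity term under global convexity.

## III. Delay Structure of DIGEST

### A. Preliminaries

**Network and Data.** There are $V\ge2$ nodes. Node $v$ holds a fraction $p_v\in(0,1/2]$ of the data, and $\rho=\sum_vp_v^2$.

**Stochastic Optimization.** The nodes minimize $f=\sum_vp_vf^v$, starting from $\mathbf 0$. In slot $t$, node $v$ takes a step of size $\eta$ along $-\mathbf g_t^v$, where $\mathbf g^v_t=\nabla f^v(\mathbf x^v_t)+\xi^v_t$. Gradients have no computation lag ($E=0$ in [1]). We write

$$\bar{\mathbf x}_t=\sum_vp_v\mathbf x^v_t,\qquad \hat{\mathbf x}_T=\frac1T\sum_{t<T}\bar{\mathbf x}_t,\qquad \tilde{\mathbf x}_t=-\eta\sum_vp_v\sum_{s<t}\mathbf g^v_s .$$

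**Merging.** Node $v$ stores its last merged model $\mathbf m^v$. For each stream through $v$, it also stores that stream's value $\mathbf k^v$ after its last merge at $v$. A stream with value $\mathbf s$ merges at $v$ by

$$\mathbf s\leftarrow\mathbf s+p_v(\mathbf x^v-\mathbf m^v)+(\mathbf m^v-\mathbf k^v),\qquad\text{then}\quad \mathbf x^v,\mathbf m^v,\mathbf k^v\leftarrow\mathbf s .$$

It merges on each arrival and when it resumes after a pause. The model $\mathbf x_t^v$ is taken after the merges at time $t$.

**Lemma 1.** *There are integer ages $0\le a_t^{vv}\le a^{vu}_t\le t$, determined by the schedule, such that*

$$\mathbf x^v_t=-\eta\sum_up_u\sum_{0\le s<t-a^{vu}_t}\mathbf g^u_s-\eta\sum_{t-a^{vv}_t\le s<t}\mathbf g^v_s.\tag{1}$$

**Regular Schedules.** Let $H$ be even and let $A$ be a multiple of $H$. A schedule is *regular* if the following hold.

- (R1) $a^{vv}_t\le2H$ and $a^{vu}_t\le A$.
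- (R2) Some tree on the nodes has nonnegative integer times on its directed links whose path sums satisfy $\tau(u,v)\le A$ and $|a^{vu}_t-\tau(u,v)|\le6H$ for $t\ge A$.
- (R3) No merge occurs at times $t$ with $t\bmod H\ge H/2$.

Only the lower bounds use (R3).

Let $o$ be a centroid of the tree, that is, a node whose removal leaves components of weight at most $1/2$. Let $\theta_{uv}$ be the round-trip time of the common part of the paths $[o,u]$ and $[o,v]$. Define the *Elmore delays* and their norms by

$$\mathcal E_v=\sum_up_u\theta_{uv},\qquad \Lambda_q=H+\|\mathcal E\|_q .$$

Here $\|\mathbf a\|_q=(\sum_vp_v\|\mathbf a_v\|^q)^{1/q}$ for any family indexed by nodes. Since $\mathcal E_v\le A$, we have $H\le\Lambda_1\le\Lambda_2\le\Lambda_\infty\le2A$.

**Notation.** The letters $c$ and $C$ denote positive universal constants, and $\asymp$ is equality up to such constants. Appendix A lists the main symbols.

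### B. Single-Stream DIGEST

One stream visits every node in the first half of each period of $H$ slots. Its route may change between periods, as in the random depth-first search of [1]. All ages are at most $3H$. The schedule is therefore regular with $\tau=0$ and $A=30H$, and $\Lambda_q=H$.

Synchronous local SGD satisfies (1) with $a^{vu}_t=t\bmod H$, so it is covered too.

### C. Multi-Stream DIGEST

A rooted spanning tree is cut into paths at the root and at its branching nodes. Each path has a stream. Let $d$ be the largest number of streams between the root and a leaf.

We take a common period $H$, as in the experiments of [1], and constant link delays of at least one slot. Each stream starts at its upper end and shuttles along its path. The streams depart together at the start of each period and stop within its first half. Either all make one round trip per period, or all make one leg per period.

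Identify stream $m$ with its top link. Let $w_m$ be the weight of the lighter side of that link.

**Lemma 2.** *This schedule is regular with $A=30Hd$, and*

$$H+\mathcal E_v\asymp H\Big(1+\sum_{m\in[o,v]}w_m\Big),\qquad \Lambda_1\asymp H\Big(1+\sum_mw_m^2\Big).$$

With these values of $A$, the range $\eta\le1/(LA)$ contains every learning rate allowed in [1].

## IV. Tight Convergence Analysis of DIGEST

We make the following assumptions.

1. **Smooth local loss.** Each $\nabla f^v$ is $L$-Lipschitz.
2. **Bounded local variance.** Given the past, the $\xi^v_t$ are independent and centered, with $\mathbb E\|\xi_t^v\|^2\le\sigma^2$.
3. **Bounded diversity.** $\|\nabla f^v-\nabla f\|\le\zeta$ everywhere.
4. **Regular schedule.** The schedule is regular and independent of the samples, and $A$ divides $T$. We condition on the schedule.
5. **Scale.** In the non-convex case, $f(\mathbf 0)-f^*\le F$ and $\zeta^2\le LF$. In the convex cases, $\|\mathbf x^*\|\le R$ and $\zeta\le LR$. Our $R^2$ is the $R$ of [1].

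The error is $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2$ in the non-convex case and $\mathbb Ef(\hat{\mathbf x}_T)-f^*$ otherwise. Let $\mathrm{Err}_T$ be the supremum, over instances of any dimension, of the infimum of the error over $0<\eta\le1/(LA)$.

**Theorem 1.** *Every regular schedule has the following rates.*

**Non-convex:**

$$\mathrm{Err}_T\asymp\frac{LFA}{T}+\sigma\sqrt{\frac{\rho LF}{T}}+\Big(\frac{LF\sqrt{\sigma^2H+\zeta^2\Lambda_1^2}}{T}\Big)^{2/3}.$$

**Convex local losses:**

$$\mathrm{Err}_T\asymp\frac{LR^2A}{T}+\sigma R\sqrt{\frac\rho T}+\Big(\frac{R^2\sqrt{L(\sigma^2H+\zeta^2\Lambda_2^2)}}{T}\Big)^{2/3}.$$

**Convex global loss:**

$$\mathrm{Err}_T\ge c\Big(\frac{LR^2A}{T}+\sigma R\sqrt{\frac\rho T}+\sqrt{\frac{LR^3\zeta\Lambda_1}{T}}\Big),$$

$$\mathrm{Err}_T\le C\Big(\frac{LR^2A\sqrt{\ln(eT/A)}}{T}+\sigma R\sqrt{\frac\rho T}+\sqrt{\frac{LR^3(\zeta\Lambda_1+\sigma\sqrt{H+\rho A})}{T}}\Big).$$

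*The three lower bounds hold once their expressions are at most $cLF$, $cLR^2/N$ and $cLR^2$, respectively, where $N=\max\{1/\min_vp_v,\ (A/H)^2\}$.*

The first term in each rate reflects the cap on $\eta$. In the third case, the bounds match when $\sigma\sqrt{H+\rho A}\le\zeta\Lambda_1$, apart from the logarithm in that term.

**Corollary 1.** *If $\sigma+\zeta>0$, then for all sufficiently large $T$ the lower bounds also hold when $\eta$ is tuned over $(0,1/L]$.*

**Corollary 2.** *If only $f$ is assumed convex, the convex and strongly convex rates stated in [1] both fail, even for one stream and $\sigma=0$.*

- *In the convex case, the worst-case error has order $T^{-1/2}$.*
- *For $\mu\le cL$ and $T\le c(L/\mu)^2\Lambda_1$, there is an instance with $\mu$-strongly convex $f$ and $\|\mathbf x^*\|\le L\zeta\Lambda_1/(\mu^2T)$ on which, for all $\eta\le 1/(LA)$, every convex combination of local models has error at least*

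$$c\,\frac{L^2\zeta^2\Lambda_1^2}{\mu^3T^2}.$$

For one stream, the last expression is $\Omega(L/\mu)$ times the heterogeneity term in [1]. For fixed $H$ and $T\asymp H(L/\mu)^{3/2}$, the exponential term in [1] is negligible as $L/\mu\to\infty$.

Comparing terms in Theorem 1 gives Table I.

**Table I.** Necessary and sufficient conditions for the rate $O(\sqrt{\rho/T})$, with $L,F,R,\sigma,\zeta$ fixed. All entries also require $A=O(\sqrt{\rho T})$.

| | iid | non-iid |
|---|---|---|
| Non-convex | $H=O(\rho^{3/2}T^{1/2})$ | $\Lambda_1=O(\rho^{3/4}T^{1/4})$ |
| Convex local losses | $H=O(\rho^{3/2}T^{1/2})$ | $\Lambda_2=O(\rho^{3/4}T^{1/4})$ |
| Convex global loss | $H=O(\rho^{3/2}T^{1/2})$ | impossible as $\rho\to0$ |

**Sketch of Proof of Theorem 1.** Appendix B has the full proof. The usual virtual sequence $\tilde{\mathbf x}_t$ can be at distance of order $\eta\zeta A$ from every node, even when the nodes nearly agree. We instead follow a sequence that receives the gradients of node $u$ with delay $\tau(u,o)$. Heterogeneity moves node $v$ only $O(\eta\zeta(H+\mathcal E_v))$ away from it (Lemma 3). This gives the upper bounds.

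Lemma 4 finds gradients that attain this displacement. Lemma 5 uses them to build a barrier that stops the model whenever the slope of $f$ is below $cL\eta\zeta\Lambda_1$. Lemmas 6 and 7 give the error floors for convex local losses and for noise.

## V. Evaluation of the Rates

Table II evaluates Lemma 2 for balanced data. A *comb* is a path with one leaf attached to each node.

**Table II.** Orders of the multi-stream parameters.

| Tree | $A/H$ | $\Lambda_2/H$ | $\Lambda_1/H$ |
|---|---|---|---|
| Complete binary tree | $\log V$ | $1$ | $1$ |
| $\sqrt V$ equal combs joined at a hub | $\sqrt V$ | $1$ | $1$ |
| Path of $\sqrt V$ nodes with $\sqrt V$ leaves each | $\sqrt V$ | $\sqrt V$ | $\sqrt V$ |
| Star with one comb of length $V^{2/3}$ | $V^{2/3}$ | $V^{1/6}$ | $1$ |
| Comb | $V$ | $V$ | $V$ |

**Topology.** The second and third trees have the same order of depth and maximum degree. For constant $H$ and non-iid data, [1] guarantees linear speed-up on both after $O(V^5)$ slots. For non-convex losses or convex local losses, the true answers are $\Theta(V^3)$ and $\Theta(V^5)$.

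**Convexity.** In the fourth tree, a fraction $\Theta(V^{-1/3})$ of the nodes has Elmore delay $\Theta(HV^{1/3})$. Hence $\Lambda_1$ and $\Lambda_2$ differ polynomially.

**Speed-up.** With balanced iid data, $A\le30HV$ on every tree. Table I then gives the threshold $\Theta(H^2V^3)$, whatever the topology.

## VI. Conclusion

We determined the rate of DIGEST under regular schedules for non-convex losses and for convex local losses. Its drift is governed by shared routes and can be much smaller than the depth suggests. With only a convex global loss, the heterogeneity term decays as $T^{-1/2}$.

We did not treat computation lags, unequal stream periods, or random timing in the multi-stream case. We also leave open whether the term $\sigma\sqrt{H+\rho A}$ is necessary under global convexity.

## References

[1] P. Gholami and H. Seferoglu, "DIGEST: Fast and communication efficient decentralized learning with local updates," arXiv:2307.07652.

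[2] S. U. Stich, "Local SGD converges fast and communicates little," ICLR, 2019.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[4] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[5] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

[6] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

[7] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," JMLR, 2020.

[8] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," SIAM J. Optim., 2017.

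[9] T. Vogels et al., "RelaySum for decentralized deep learning on heterogeneous data," arXiv:2110.04175.

[10] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," arXiv:2206.03093.

[11] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[12] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[13] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218.

[14] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[15] W. C. Elmore, "The transient response of damped linear networks with particular regard to wideband amplifiers," J. Appl. Phys., 1948.

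[16] Y. Dandi, L. Barba, and M. Jaggi, "Implicit gradient alignment in distributed and federated learning," AAAI, 2022.

[17] Y. Kim, J. Cha, and C. Yun, "Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems," ICML, 2025.

## Appendix

### A. Notation Table

| Symbol | Meaning |
|---|---|
| $H$, $A$ | Period and upper bound on ages |
| $a_t^{vu}$ | Age at node $v$ of the merged updates of node $u$ |
| $o$, $\mathcal E_v$ | Centroid and Elmore delay |
| $I_j$, $J$ | Block of slots $[jA,(j+1)A)$ and number of blocks $T/A$ |
| $\gamma$, $\alpha$ | $\eta A$ and $\gamma L$ |
| $\Xi_q$ | $\zeta\Lambda_q+\sigma\sqrt{H+\rho A}$ |
| Profile | Family of vectors $\mathbf h$ with $\sum_vp_v\mathbf h_v=0$ |

### B. Proof of Theorem 1

#### 1) The schedule

*Proof of Lemma 1.* We show by induction that $\mathbf s$, $\mathbf m^v$ and $\mathbf k^v$ each equal $-\eta\sum_{(u,s)\in S}p_u\mathbf g_s^u$ for a set $S$ of gradients.

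The set of $\mathbf k^v$ is contained in the other two. We claim that it is their intersection. For one stream this is clear, since $\mathbf k^v=\mathbf m^v$. For several streams, delete the links of the given stream from the tree. A gradient born in the component of $v$ first enters the stream at $v$. Any other gradient first reaches $v$ through this stream. In both cases, a gradient in both sets is already in the set of $\mathbf k^v$.

A merge therefore takes the union of the two sets and adds the unmerged gradients of $v$. Every set contains an initial segment of each node's gradients. This gives (1), where $a_t^{vv}$ is the time since the last merge at $v$. ∎

*Proof of Lemma 2.* Each link carries one message in each direction every $P\in\{H,2H\}$ slots. A message contains everything its sender holds. Merges within one slot are handled in a fixed order.

Define the time of an upward link from the departure of its message to the next upward departure of that content. Define the time of a downward link from the arrival of the latest downward message that it forwards to its own arrival. For links at the root, use the transit time. By periodicity, these times are constants in $[0,P+H]$.

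Trace backward the newest gradient of $u$ held by $v$. Its age is the sum of the link times from $u$ to $v$, with the at most two links at their lowest common ancestor omitted, plus at most two transits and two waits. The omitted and added amounts both lie in $[0,2(P+H)]$. This gives the tolerance $6H$ in (R2).

Consider a monotone path with $n$ top links. Successive downward departures on these links are at least $H$ apart. Each of the at most $n+1$ streams on the path contributes at most $H/2+P$ per direction. A general path has two monotone pieces, so its round-trip time lies between $H(n-2)$ and $5H(n+2)$.

Since $n\le2d$, we may take $A=30Hd$. Every node merges in each period, so (R1) holds, and (R3) holds by construction. Apply the round-trip bounds to $[o,u]\cap[o,v]$ and average over $u$. Link $m$ lies on $[o,u]$ for a set of nodes of weight $w_m$, which gives the first formula. Averaging over $v$ gives the second. ∎

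#### 2) Bounding deviation

Put $b_u=\tau(u,o)$. For a profile $\mathbf h$, define

$$M^v_t(\mathbf h)=a^{vv}_t\mathbf h_v-\sum_up_u(a^{vu}_t-b_u)\mathbf h_u .$$

We have $\tau(u,v)=b_u+\tau(o,v)-\theta_{uv}$, and the term $\tau(o,v)$ cancels against a profile. So for $t\ge A$,

$$\Big\|M^v_t(\mathbf h)-\sum_up_u\theta_{uv}\mathbf h_u\Big\|\le8H\|\mathbf h\|_\infty,\qquad \|M_t(\mathbf h)\|_q\le8\Lambda_q\|\mathbf h\|_\infty.\tag{2}$$

Define the reference sequence

$$\mathbf z_j=-\eta\sum_up_u\Big(\sum_{0\le s<jA-b_u}\nabla f^u(\mathbf x^u_s)+\sum_{0\le s<jA}\xi^u_s\Big).$$

Fix $q\in\{1,2\}$, and allow $q=\infty$ if $\sigma=0$. Write $[\mathbf a]=(\mathbb E\|\mathbf a\|_q^2)^{1/2}$, treating a single vector as a constant family. Set

$$G_j=[\nabla f(\mathbf z_j)],\qquad \delta_j=\max_{t\in I_j}[\mathbf x_t-\mathbf z_j]+[\mathbf z_{j+1}-\mathbf z_j],\qquad \bar\delta_j=\delta_{j-1}+\delta_j.$$

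Let $\mathbf d_j$ be the profile with entries $\nabla f^u(\mathbf z_j)-\nabla f(\mathbf z_j)$.

**Lemma 3.** *Let $\alpha$ be at most a small universal constant. For $j\ge1$ and $t\in I_j$,*

$$\mathbf x^v_t-\mathbf z_j=-\eta M^v_t(\mathbf d_j)+\mathbf r^v_t,\qquad [\mathbf r_t]\le4\gamma G_j+4\alpha\bar\delta_j+2\eta\sigma\sqrt{H+\rho A},\tag{3}$$

$$\mathbf z_{j+1}=\mathbf z_j-\gamma(\nabla f(\mathbf z_j)+\mathbf e_j)-\nu_j,\qquad [\mathbf e_j]\le2L\bar\delta_j,\qquad[\nu_j]^2\le\eta\gamma\rho\sigma^2.\tag{4}$$

*Here $\nu_j$ is centered given the past at time $jA$. Moreover,*

$$\delta_0\le C\eta\Xi_q+C\gamma(\zeta+G_0),\qquad \delta_j\le C\eta\Xi_q+C\gamma G_j+C\alpha\delta_{j-1}.\tag{5}$$

*Proof.* By (1), $\mathbf x^v_t-\mathbf z_j$ involves only slots $s\in I_{j-1}\cup I_j$. For these slots, $[\mathbf x_s-\mathbf z_j]\le\bar\delta_j$.

Write $\nabla f^u(\mathbf x^u_s)$ as $\mathbf d_{j,u}+\nabla f(\mathbf z_j)$ plus an error of norm at most $L\|\mathbf x^u_s-\mathbf z_j\|$. The first parts sum to $-\eta M_t^v(\mathbf d_j)$. The other parts have total norm at most

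$$\eta\sum_{s\in I_{j-1}\cup I_j}\big(2\|\nabla f(\mathbf z_j)\|+L\|\mathbf x_s-\mathbf z_j\|_1+L\|\mathbf x^v_s-\mathbf z_j\|\big).$$

The noise vectors are orthogonal in expectation, so their contribution has second moment at most $2\eta^2\sigma^2(\rho A+2H)$. This proves (3).

The increment $\mathbf z_{j+1}-\mathbf z_j$ contains exactly $A$ gradients of each node and the noise of $I_j$. This proves (4).

Adding the two estimates, using (2), and absorbing $6\alpha\delta_j$ gives the recursion in (5). In block $0$, bounding each gradient directly gives $\delta_0\le3\gamma(\zeta+G_0+L\delta_0)+3\eta\Xi_q$. ∎

Square (5) and sum. For positive weights with $\omega_{j+1}\le2\omega_j$, we obtain

$$\sum_{j=1}^n\omega_j\bar\delta_j^2\le C\omega_1\delta_0^2+C\sum_{j=1}^n\omega_j(\eta^2\Xi_q^2+\gamma^2G_j^2).\tag{6}$$

#### 3) Upper bounds

Assume that $\alpha$ is small and $\eta LT\ge1$. Put $\Delta_j=\mathbb Ef(\mathbf z_j)-f^*$. Smoothness gives $G_j^2\le2L\Delta_j$ and, for $t\in I_j$,

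$$\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\le2G_j^2+2L^2\delta_j^2,\qquad \mathbb Ef(\bar{\mathbf x}_t)-f^*\le2\Delta_j+L\delta_j^2.\tag{7}$$

By (4), for $j\ge1$,

$$\mathbb E\|\mathbf z_{j+1}-\mathbf z_j\|^2\le3\gamma^2G_j^2+12\alpha^2\bar\delta_j^2+3\eta\gamma\rho\sigma^2,\tag{8}$$

and therefore

$$\Delta_{j+1}\le\Delta_j-\tfrac\gamma4G_j^2+4\gamma L^2\bar\delta_j^2+2\gamma L\eta\rho\sigma^2.\tag{9}$$

**Non-convex.** Take $q=1$. Sum (9), apply (6) with unit weights, and absorb the resulting term $C\alpha^2\gamma\sum G_j^2$. By (5) and $\zeta^2\le LF$, both $\Delta_1$ and $L\delta_0^2$ are at most $CF+CL\eta^2\Xi_1^2$. With (7) and $\eta LA\le1$, the error is at most

$$C\Big(\frac F{\eta T}+L\eta\rho\sigma^2+L^2\eta^2(\sigma^2H+\zeta^2\Lambda_1^2)\Big).\tag{10}$$

**Convex local losses.** Take $q=2$ and $r_j^2=\mathbb E\|\mathbf z_j-\mathbf x^*\|^2$. Apply

$$\langle\nabla f^u(\mathbf x),\mathbf z-\mathbf x^*\rangle\ge f^u(\mathbf z)-f^u(\mathbf x^*)-\tfrac L2\|\mathbf x-\mathbf z\|^2$$

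to each gradient in $\mathbf z_{j+1}-\mathbf z_j$. With (8),

$$r_{j+1}^2\le r_j^2-\gamma\Delta_j+3\alpha\bar\delta_j^2+3\eta\gamma\rho\sigma^2 .$$

Sum this inequality, and use (5), (6) and $G_j^2\le2L\Delta_j$. Note also that $[\tilde{\mathbf x}_T-\mathbf z_J]\le\gamma(\zeta+G_{J-1}+L\delta_{J-1})$. We get

$$\gamma\sum_{j<J}(\Delta_j+L\delta_j^2)+\mathbb E\|\tilde{\mathbf x}_T-\mathbf x^*\|^2\le C\big(R^2+\gamma^2\zeta^2+\eta T(\eta\rho\sigma^2+L\eta^2\Xi_2^2)\big).\tag{11}$$

Inequality (11) does not need $\zeta\le LR$. With that assumption, (7) and convexity bound the error by

$$C\Big(\frac{R^2}{\eta T}+\eta\rho\sigma^2+L\eta^2(\sigma^2H+\zeta^2\Lambda_2^2)\Big).\tag{12}$$

**Convex global loss.** Take $q=1$, $\lambda=\ln(eJ)$ and $\omega_j=\min\{j\lambda,J\}$. Then $\sum_{j=1}^J1/\omega_j\le2$. Assume that $\alpha^2\lambda$ is small.

The error $\mathbf e_j$ contributes at most $4\alpha\bar\delta_jr_j\le r_j^2/\omega_j+4\omega_j\alpha^2\bar\delta_j^2$ to $r_{j+1}^2$. Hence

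$$r_{j+1}^2\le(1+1/\omega_j)r_j^2-\gamma\Delta_j+16\omega_j\alpha^2\bar\delta_j^2+3\eta\gamma\rho\sigma^2.\tag{13}$$

Multiply (9) by $4\gamma\omega_j$ and sum by parts, using $\omega_j-\omega_{j-1}\le\lambda$ and $\omega_0=0$. Substituting the result in (6) gives

$$\sum_{j=1}^n\omega_j\bar\delta_j^2\le C\lambda\delta_0^2+CJ^2\eta^2\Xi_1^2+C\lambda\gamma\sum_{j=1}^n\Delta_j .$$

Summing (13), we find for every $n<J$ that

$$r_{n+1}^2+\frac\gamma2\sum_{j=1}^n\Delta_j\le C\big(R^2+\eta^2T\rho\sigma^2+(\eta LT)^2\eta^2\Xi_1^2\big)+\sum_{j=1}^n\frac{r_j^2}{\omega_j}.$$

The discrete Gronwall inequality removes the last sum at the cost of a factor $e^2$. By (6) and (7), the error is at most

$$C\Big(\frac{R^2}{\eta T}+\eta\rho\sigma^2+L^2\eta^3T\,\Xi_1^2\Big).\tag{14}$$

In (10), (12) and (14), choose the largest permitted $\eta$ at which the first term is at least each of the others. This gives the upper bounds of Theorem 1. If that $\eta$ is below $1/(LT)$, the claimed bound is at least $cLF$ or $cLR^2$, and it follows by letting $\eta\to0$.

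#### 4) Profiles with large drift

For a profile $\mathbf h$, let $Q_t=\sum_vp_v\langle\mathbf h_v,M^v_t(\mathbf h)\rangle$. Let $\phi_v$ be the average of $M_t^v(\mathbf h)-\sum_up_uM^u_t(\mathbf h)$ over $A\le t<T$.

**Lemma 4.** *There is a profile with $\|\mathbf h\|_\infty\le1$ whose $Q_t$ has average at least $c_0\Lambda_1$ on every block $I_j$, $j\ge1$. There is also one with $\|\mathbf h\|_\infty\le1$ and $\|\phi\|_2\ge c_0\Lambda_2$. Here $c_0=1/800$.*

*Proof.* We give two candidates.

For the first, sort the weights as $p_1\ge\dots\ge p_V$. Take orthonormal vectors $\mathbf u_2,\dots,\mathbf u_V$, set $\mathbf u_1=\mathbf u_{V+1}=0$ and $p_{V+1}=0$, and let

$$\mathbf h_i=\tfrac1{\sqrt2}\big(\mathbf u_i-\tfrac{p_{i+1}}{p_i}\mathbf u_{i+1}\big).$$

This is a profile with $\|\mathbf h\|_\infty\le1$ and $\|\mathbf h\|_2^2\ge1/4$. Distinct entries have nonpositive inner products. Therefore

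$$Q_t=\sum_vp_va_t^{vv}\|\mathbf h_v\|^2-\sum_{u\ne v}p_up_v(a_t^{vu}-a_t^{vv})\langle\mathbf h_u,\mathbf h_v\rangle\ge\tfrac14\min_va^{vv}_t .$$

By (R3), $Q_t$ averages at least $H/32$ over each period. Cauchy–Schwarz gives $\|\phi\|_2\ge H/32$.

For the second, partition the nodes into $\{o\}$ and the components of the tree without $o$. All parts have weight at most $1/2$, so their weights are the side lengths of a closed planar polygon, possibly degenerate. Give each node the unit direction of its part's side. This is a profile.

By (2), $M_t^v(\mathbf h)$ is within $8H$ of $\mathcal E_v\mathbf h_v$. Thus $Q_t\ge\|\mathcal E\|_1-8H$. For any unit vector $\mathbf u$,

$$\sum_vp_v\langle\mathbf h_v,\mathbf u\rangle_+^2\le\tfrac12\sum_vp_v|\langle\mathbf h_v,\mathbf u\rangle|\le\tfrac12 .$$

Hence $\|\sum_vp_v\mathcal E_v\mathbf h_v\|\le\|\mathcal E\|_2/\sqrt2$, and so $\|\phi\|_2\ge\|\mathcal E\|_2/\sqrt2-8H$.

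Use the second candidate if $\|\mathcal E\|_q\ge24H$, and the first otherwise. ∎

#### 5) Three hard instances

The instances have parameters $\ell,\zeta_0>0$. Each is $C\ell$-smooth and has diversity at most $C\zeta_0$. In this part we write $\alpha=\gamma\ell$ and assume that it is at most a small universal constant.

**The barrier.** Take the first profile asserted in Lemma 4, and let $w=\zeta_0/\ell$. Fix a smooth cutoff $\beta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For a scalar $x$ and a vector $\mathbf y$, set

$$f^v(x,\mathbf y)=f_0(x)+\tfrac\ell2\|\mathbf y\|^2+\ell(w-x)\langle\mathbf h_v,\mathbf y\rangle\,\beta\big(\|(x,\mathbf y)\|/w\big).$$

There is no noise. The last terms cancel in $f$, so $f$ is convex whenever $f_0$ is.

**Lemma 5.** *There is a universal $c_1>0$ with the following property. Let $f_0$ be $\ell$-smooth, with $-\epsilon\le f_0'\le0$ on $[-2w,w]$. If $\epsilon\le c_1\ell\eta\zeta_0\Lambda_1$, then every local model has $x\in[-2w,w/2]$ at all times.*

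*Proof.* Extend $f_0$ linearly outside $[-2w,w]$. The conclusion will show that this does not change the trajectory.

Let $Y_j$ be the norm of the $\mathbf y$-part of $\mathbf z_j$, so that $G_j\le\epsilon+\ell Y_j$. By (4) and (5), for $j\ge1$,

$$\delta_j\le C\eta\zeta_0\Lambda_q+C\alpha(Y_j+\delta_{j-1}),\qquad Y_{j+1}\le(1-\alpha)Y_j+C\alpha\bar\delta_j.\tag{15}$$

Also $Y_1\le\delta_0\le C\gamma\zeta_0$. Induction with $q=\infty$ gives $\delta_j,Y_j\le C\gamma\zeta_0=C\alpha w$ for all $j$.

All computed gradients are therefore $O(\zeta_0)$. For small $\alpha$, the following hold in each block. The local models, the virtual iterates (including the one at the end of the block) and $\mathbf z_j$ are within $w/100$ of each other. Their $\mathbf y$-parts have norm at most $w/100$.

If the virtual iterate has $x<-3w/2$, the cutoff vanishes at every local model, so the virtual $x$ cannot decrease. This proves the lower limit.

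Let $X_j$ be the first coordinate of $\tilde{\mathbf x}_{jA}$. Suppose $n$ is the first index with $X_n>w/4$. Let $k\ge1$ be minimal such that $X_j>w/8$ for all $k\le j\le n$. Then $X_n-X_k>w/10$.

During blocks $k,\dots,n-1$ the cutoff equals one at all the points above. In one such slot, the virtual $x$ increases by at most

$$\eta\epsilon+\eta\ell\sum_vp_v\langle\mathbf h_v,\mathbf y^v_t\rangle.$$

The $\mathbf y$-part of $\mathbf d_j$ is $\mathbf h$ times a scalar of value at least $\zeta_0/2$. Substitute (3), noting that $\mathbf z_j$ cancels against the profile. Lemma 4 gives, for small $c_1$,

$$X_{j+1}-X_j\le\alpha\big(-\tfrac{c_0}4\eta\zeta_0\Lambda_1+C\alpha(Y_j+\bar\delta_j)\big),\tag{16}$$

where now $q=1$.

Sum (15) over $k\le j<n$. Its second inequality gives $\alpha\sum Y_j\le C\gamma\zeta_0+C\alpha\sum\bar\delta_j$. Its first then gives $\sum\bar\delta_j\le C(n-k)\eta\zeta_0\Lambda_1+C\gamma\zeta_0$. Hence

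$$\alpha\sum(Y_j+\bar\delta_j)\le C\alpha(n-k)\eta\zeta_0\Lambda_1+C\gamma\zeta_0 .$$

For small $\alpha$, summing (16) yields $X_n-X_k\le C\alpha\gamma\zeta_0=C\alpha^2w$. This is a contradiction. ∎

**Lemma 6.** *There is a noiseless instance with convex local losses and $\mathbf x^*=\mathbf 0$, independent of $\eta$, such that*

$$f(\hat{\mathbf x}_T)-f^*\ge c\ell\eta^2\zeta_0^2\Lambda_2^2\quad\text{whenever }\eta\ell T\ge CN.$$

*Proof.* Take the profile of Lemma 4 with $\|\phi\|_2\ge c_0\Lambda_2$. By (2), $\|\phi\|_2\le8\Lambda_2$ and $\|\phi\|_\infty\le CA$.

Let $\mathbf x=(\mathbf y,\mathbf w_1,\dots,\mathbf w_V)$ and $P_v\mathbf x=\mathbf y-\mathbf w_v$. For a small constant $\kappa$, define

$$\psi(\mathbf k)=\max_{\|\mathbf a\|\le\kappa\zeta_0}\Big(\langle\mathbf a,\mathbf k\rangle-\frac{\|\mathbf a\|^2}{2\ell}\Big),\qquad f^v(\mathbf x)=\zeta_0\langle\mathbf h_v,\mathbf y\rangle+\psi(P_v\mathbf x).$$

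Then $f=\sum_vp_v\psi(P_v\mathbf x)$ and $f^*=0$. The constants $C$ below do not depend on $\kappa\le1$.

Put $S=\eta\zeta_0\Lambda_2$, and suppose $\eta\ell T\ge KN$ with $K\ge1$. By (11) with $R=0$,

$$\frac1J\sum_j(\Delta_j+\ell\delta_j^2)\le C\ell S^2,\qquad\|\tilde{\mathbf x}_T\|\le CS\sqrt{\eta\ell T}.\tag{17}$$

Let $\mathbf k_t^v=P_v\mathbf x^v_t$, and let $\hat{\mathbf k}_v$ be its time average. The $\mathbf w_v$-part of $\tilde{\mathbf x}_T$ is $\eta p_v\sum_t\nabla\psi(\mathbf k^v_t)$. So the time average of $\nabla\psi(\mathbf k_t)/\ell$ has $\|\cdot\|_2$-norm at most $CS/\sqrt K$.

Next, $\|\mathbf k-\nabla\psi(\mathbf k)/\ell\|\le\psi(\mathbf k)/(\kappa\zeta_0)$, and $\sum_vp_v\psi(\mathbf k^v_t)\le2\Delta_j+2\ell\delta_j^2$ for $t\in I_j$. With (17), these give

$$\Big|\sum_vp_v\langle\phi_v,\hat{\mathbf k}_v\rangle\Big|\le C\Lambda_2S\big(K^{-1/2}+\alpha/\kappa\big).$$

The profile $\mathbf d_j$ is within $3\kappa\zeta_0$ of $(\zeta_0\mathbf h,0)$ at every node. Subtract from (3) its weighted mean over nodes, average over time, and use (2) and (17). We obtain

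$$P_v\hat{\mathbf x}_T=\hat{\mathbf k}_v+\eta\zeta_0\phi_v+\mathbf r_v,\qquad\|\mathbf r\|_2\le CS(\kappa+\alpha+J^{-1/2}).$$

The last term accounts for block $0$, and $J\ge K$.

Choose $\kappa$ small, then $\alpha$ small, then $K$ large. The last two displays give $\sum_vp_v\langle\phi_v,P_v\hat{\mathbf x}_T\rangle\ge\frac12\eta\zeta_0\|\phi\|_2^2$.

Finally, use $\mathbf a=\frac12\ell\eta\zeta_0\phi_v$ in the definition of $\psi$. This is allowed because $\|\mathbf a\|\le C\alpha\zeta_0$. It gives $f(\hat{\mathbf x}_T)\ge\frac18\ell\eta^2\zeta_0^2\|\phi\|_2^2$. ∎

**Lemma 7.** *Let $f^v(x)=\frac\ell2(x^2+x_+^2)$ for all $v$, with independent uniform noise $\pm\sigma$. If $\eta\ell T\ge C$, the convex error is at least $c(\eta\rho\sigma^2+\ell\eta^2\sigma^2H)$. The non-convex error is at least $\ell$ times this.*

*Proof.* Put $S=\sigma(\sqrt{\eta\rho/\ell}+\eta\sqrt H)$. Let $m_t=\sum_vp_v\mathbb E|x^v_t|$, and let $m$ be its average over $t<T$. We use Khintchine's inequality $\mathbb E|\sum\pm a_i|\ge(\frac12\sum a_i^2)^{1/2}$ twice.

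First let $n=\lceil H/4\rceil$. By (R3), at least $T/4$ starting times $t<T-n$ are followed by $n$ steps without a merge. For each of them,

$$c\eta\sigma\sqrt n\le m_t+m_{t+n}+2\eta\ell\sum_{t\le s<t+n}m_s .$$

Summing gives $m\ge c\eta\sigma\sqrt H$.

Next let $n=\lceil1/(\eta\ell)\rceil$, so that $2A\le n\le T/2$. By (1), the coefficient of $-\eta p_ug^u_s$ in $\bar x_{t+n}-\bar x_t$ has absolute value at most $2$. It vanishes outside $[t-A,t+n)$ and equals $1$ on $[t,t+n-A)$. Thus

$$c\eta\sigma\sqrt{\rho n}\le m_t+m_{t+n}+4\eta\ell\sum_{\max(0,t-A)\le s<t+n}m_s .$$

Summing over $t<T-n$ gives $m\ge c\sigma\sqrt{\eta\rho/\ell}$. Hence $m\ge cS$.

Since $f'(x)=\ell(3x+|x|)/2$, we have $\mathbb E\tilde x_T=-\eta\ell T(3\mathbb E\hat x_T+m)/2$. By (11), $|\mathbb E\tilde x_T|\le CS\sqrt{\eta\ell T}$. So $\mathbb E\hat x_T\le-cS$ when $\eta\ell T$ is large. Both claims follow from $f(x)\ge\ell x^2/2$, $|f'(x)|\ge\ell|x|$ and Jensen's inequality. ∎

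#### 6) Lower bounds for a tuned learning rate

Take $\ell=c_2L$ and $\zeta_0=c_2^2\zeta$, with $c_2\le1/4$ small. The instances then satisfy Assumptions 1–3, and $\gamma\ell$ is small for all $\eta\le1/(LA)$. DIGEST acts separately on independent blocks of variables, so we may combine instances by direct sums.

**A slow coordinate.** For $\epsilon\le\ell R/4$, let $f_0'$ be $\ell(x-R/2)$ clipped to $[-\epsilon,\epsilon]$. Every $x\le R/4$ has $|f_0'(x)|=\epsilon$ and suboptimality at least $\epsilon R/8$. The initial gap is at most $\epsilon R/2$.

If all nodes have loss $f_0$, then (1) gives $|x_t^v|\le2\eta\epsilon T$. So all models stay in $x\le R/4$ when $\eta\le R/(8\epsilon T)$.

Given $\eta_*\ge1/(LT)$, choose $\epsilon=cR/(\eta_*T)$. The convex error is then at least $cR^2/(\eta_*T)$ for every $\eta\le\eta_*$. In the non-convex case, choose $R=F/\epsilon$ and $\epsilon^2=cF/(\eta_*T)$, which gives error at least $cF/(\eta_*T)$.

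**Terms from Lemmas 6 and 7.** Combine a slow coordinate with the instance of Lemma 7. For convex local losses, add the instance of Lemma 6. Their error floors increase with $\eta$. For a convex global loss, keep only the floor $c\eta\rho\sigma^2$.

Let $\eta_*$ be the point at which the floor equals $F/(\eta T)$ or $R^2/(\eta T)$, as appropriate, capped at $1/(LA)$. The size conditions in Theorem 1 ensure that the lemmas apply for $\eta\ge\eta_*$. The slow coordinate handles $\eta\le\eta_*$. This proves every term of the lower bounds except those containing $\Lambda_1$.

**Terms containing $\Lambda_1$.** Combine a slow coordinate with a barrier that uses the same $f_0$. If $\zeta\le LR$, then $w\le R/4$. Suppose that

$$\epsilon^2\le\frac{c_1\ell R\zeta_0\Lambda_1}{8T}.$$

For $\eta\le R/(8\epsilon T)$, the slow coordinate stays below $R/4$. For larger $\eta$, Lemma 5 keeps the barrier coordinate below $R/4$.

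For a convex global loss, take $\epsilon=c\sqrt{LR\zeta\Lambda_1/T}$. The error is at least $\epsilon R/8$.

In the non-convex case, take $\epsilon=c(LF\zeta\Lambda_1/T)^{1/3}$ and $R=F/\epsilon$. The error is at least $\epsilon^2$.

In both cases, Assumption 5 and $\Lambda_1\le2T$ give $\epsilon\le\ell R/4$ and $\zeta\le LR$. A maximum of finitely many terms is comparable to their sum, so Theorem 1 follows. ∎

*Proof of Corollary 1.* Add one more block, with parameters $\ell/A$ and $\zeta_0/A$. If $\sigma>0$, use Lemma 7. Otherwise use Lemma 6 in the convex cases. In the non-convex case use Lemma 5 with a fixed small slope, after halving $F$ in the other blocks. For $1/(LA)\le\eta\le1/L$ and large $T$, the error of the new block is bounded below by a positive number independent of $T$. ∎

*Proof of Corollary 2.* The first claim is Theorem 1 with $\sigma=0$.

For the second, combine a barrier and a free coordinate, both with

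$$f_0(x)=\tfrac\mu2(x-R/2)^2,\qquad R=\frac{c_1\ell\zeta_0\Lambda_1}{8\mu^2T}.$$

The hypotheses give $\mu\le\ell$ and $w\le R/4$. Hence $f$ is $\mu$-strongly convex, and $-\mu R\le f_0'\le0$ on $[-R/2,R/4]\supseteq[-2w,w]$.

If $\eta\le1/(8\mu T)$, induction in (1) keeps the free coordinate in $[-R/4,R/4]$. Otherwise Lemma 5 applies with $\epsilon=\mu R$. In both cases, every convex combination of local models has error at least $\mu R^2/32$. ∎
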